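# Compositional Generalization in Unknown Feature Spaces via Learned Logit Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specialized autoregressive models can be combined by adding logits when each controls its own tokens. Skills such as style and content, however, share tokens and separate only in a hidden feature space. We show that logit composition fails there, contrary to a recent claim, and we give a rule that works. Suppose the unknown feature map looks a bounded number of tokens ahead and consults a bounded number of earlier tokens. Then the correct composition is given by a multilinear formula in the experts' predictions, and an accurate formula can be learned in polynomial time from the models alone. The result is again an autoregressive model. The feature distributions are arbitrary, and the cost does not depend on how unlikely the composed outputs are under the components. The guarantee extends to history-dependent skills and yields a length-generalization theorem. Both restrictions on the feature map are needed: without either one, every algorithm requires exponentially many queries.

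## 1 Introduction

A library of separately trained experts is most useful if its members can be combined without data that shows their skills together. Given a background model $p_b$ and experts $p_1,\dots,p_k$, Bradley et al. [2] identified the distribution such a combination should have:

$$p^\star(y)=p_b(y)\prod_{i=1}^k\frac{p_i(y)}{p_b(y)}. \tag{1}$$

If each expert changes its own independent feature of $y$, then $p^\star$ is a *projective composition*: every feature is distributed as under its expert. The features can be unknown and nonlinear. The difficulty is to sample from (1).

For autoregressive models, Kumar, Bucarelli and Natale [1] apply the product one token at a time:

$$\hat p(y_t\mid y_{<t})=\frac1{Z_t}\,p_b(y_t\mid y_{<t})\prod_{i=1}^k\frac{p_i(y_t\mid y_{<t})}{p_b(y_t\mid y_{<t})}. \tag{2}$$

They prove that this *logit composition* is correct when the experts act on separate tokens. Their Theorem 3 asserts the same when the experts act on separate coordinates of an invertible feature map. Its proof omits the normalizers $Z_t$, and the assertion is false. Their token-level theorems are unaffected.

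This reopens the question of whether skills that share tokens can be composed efficiently. A two-token example shows both the obstacle and the way past it.

### Example: two changes of sign

Let bits $a$ and $a'$ record whether each of two sign-changing steps is applied. The output gives the resulting sign and then the first bit: $y=(a\oplus a',\,a)$. Under $p_b$ the bits are independent and each equals 1 with probability $\varepsilon$. The first expert raises this probability to $1-\varepsilon$ for $a$, and the second does so for $a'$.

The composition should apply both steps, so $p^\star(y_1=0)\ge1-2\varepsilon$. But both experts favor $y_1=1$, and (2) gives $\hat p(y_1=0)\approx8\varepsilon^3$. Appendix A gives a Gaussian counterexample that also meets the smoothness hypotheses of [1].

The right probability can still be computed from the models. Writing $p(v)$ for the probability of a prefix $v$,

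$$p^\star(0)\,p_b(0)=p_1(00)p_2(00)+p_1(01)p_2(01)+p_1(11)p_2(10)+p_1(10)p_2(11).$$

This formula multiplies the experts' probabilities of *different* nearby strings. Which strings to pair depends on the unknown feature map. We show that such formulas exist in general and can be learned without seeing any composed output.

**Our Contributions**

- We give a polynomial-time algorithm that composes autoregressive models in any unknown feature space of bounded lookahead and memory. It assumes no overlap, mixing or genericity (Theorem 1).
- We extend it to skills that depend on each other's past (Theorem 2).
- For convolutional feature maps, we bound the total error over all prompts and all lengths by a constant (Theorem 3).
- We prove exponential lower bounds in lookahead and in memory. We also separate our algorithm exponentially from standard resampling and backtracking methods (Theorem 4).

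**Paper organization:** Section 2 discusses earlier work. Section 3 states the results and sketches the proofs, Section 4 draws a consequence for model merging, and Section 5 concludes. Complete proofs are in Appendix B.

## 2 Related Work

**Composition of Generative Models.** Logit arithmetic is used in DExperts [4], and task arithmetic [5] is its counterpart in weight space. For diffusion models, [2] proves that adding scores samples (1) under orthogonal feature maps, and observes that other feature maps can make sampling difficult. Soiffer et al. [3] study the resulting bias and the effect of estimation error.

**Correcting Local Normalization.** Token-level and sequence-level products are known to differ. Corrections include importance resampling and Metropolis–Hastings [6], sequential Monte Carlo [7], and the backtracking walk of Sinclair and Jerrum [8], which Rohatgi et al. [9] adapted to language models. Guarantees for these methods depend on how closely a proposal or guide approximates the target. In our example the natural guide is wrong by a factor of order $\varepsilon^{-2}$, which is unbounded. Our guarantee involves no such ratio.

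**Learning from Consistency Equations.** Hunt et al. [10] learn a correction term for composed maximum-entropy policies, and flow networks [11] are trained to conserve mass from a prefix to its children. We use the same conservation equation, together with a function class that provably contains the answer and a training rule that provably converges.

Three of our tools have clear precedents. Lemma 1 extends the cut-and-paste identity of communication complexity [12]. Our update is mirror descent with a logarithmic barrier, and it discards variables in the manner of Chubanov's algorithm for systems with a binary solution [13]. The dimension count in Theorem 3 follows the constraint-propagation argument of Wen and Van Roy [14].

## 3 Theory: Composing in an Unknown Feature Space

Fix a prompt and a vocabulary $\mathcal X$ of size $V\ge2$. The distributions $p_b,p_1,\dots,p_k$ have a common support $\Omega\subseteq\mathcal X^\ell$. A *feature map* $\mathcal D$ is an injection from $\Omega$ to strings of length $\ell$ over a finite alphabet. We write $z=\mathcal D(y)$, and we intersect all index ranges with $[\ell]$.

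An algorithm sees trained models $\tilde p_b,\tilde p_1,\dots,\tilde p_k$. These are *$\eta$-accurate* if $e^{-\eta}p_i\le\tilde p_i\le e^{\eta}p_i$ pointwise for every $i$, including $i=b$. A *query* submits a prefix and receives each model's next-token distribution, or a fixed symbol if the prefix is impossible. Running time counts queries and real arithmetic operations.

### 3.1 Composing under factorized conditionals in feature space

**Definition 1 (Factorization in feature space [1, 2]).** The family *factorizes through* $\mathcal D$ if there is a partition $[\ell]=M_b\uplus M_1\uplus\dots\uplus M_k$ along which

$$\mathcal D\#p_b=\mu_b\otimes\mu_1\otimes\dots\otimes\mu_k,$$

and $\mathcal D\#p_i$ is the same product with $\mu_i$ replaced by some $\nu_i$.

In this case (1) is normalized, and $\mathcal D\#p^\star=\mu_b\otimes\nu_1\otimes\dots\otimes\nu_k$. Each factor may have arbitrary long-range dependence.

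**Definition 2 (Lookahead and memory).** The map $\mathcal D$ has *lookahead* $r$ if, on $\Omega$ and for every $t$, the prefix $y_{\le t+r}$ determines $z_{\le t}$, and $z_{\le t+r}$ determines $y_{\le t}$. At position $t$, call

- $y_{\le t-2r}$ the *stem* and $y_{(t-2r,\,t]}$ the *tail*;
- $y_{(t-2r,\,t+2r]}$ the *window* and $z_{(t-3r,\,t+r]}$ the *feature window*.

Given the stem, the window determines the feature window, which in turn determines the tail. The map has *memory* $m$ if, for every $t$, some decision tree reads at most $m$ tokens of the stem and outputs tables $\mathrm{enc}$ and $\mathrm{dec}$ for these two functions. The tables must be correct for every $y\in\Omega$ that reaches their leaf.

A bounded-depth stack of invertible layers acting on neighboring tokens has constant lookahead and memory. Distant tokens are also allowed: if $\Omega=\mathcal X^\ell$ and each feature symbol reads $d$ fixed positions, then $m\le4rd$.

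When $r=0$, token prefixes are feature prefixes and (2) is correct. The example has $r=1$. From now on $r\ge1$, and we put

$$s=\min(k,2r),\qquad N=\ell\,(2\ell V)^m\,V^{2r}\,(kV^{4r})^s.$$

**Theorem 1 (Feature-space composition).** *Suppose the family factorizes through a feature map with lookahead $r$ and memory $m$. Let $0<\delta<1$, and let the models be $\eta$-accurate with $\eta\le\delta/(48k\ell)$. There is an algorithm that, given $r,m,\delta$ and query access to the models, runs in time $\mathrm{poly}(N,1/\delta)$. With probability at least $1-\delta$, it returns an autoregressive model $q$ with*

$$\mathrm{TV}(q,p^\star)\le\delta .$$

*Generating from $q$ takes $O(V^{4r})$ queries per token.*

For fixed $r$ and $m$, the cost is polynomial in the length, the vocabulary size and the number of experts. The algorithm is told neither the feature map nor the masks $M_i$. Neither its cost nor the accuracy it requires depends on the feature distributions.

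*Proof sketch.* Draw one sequence from each expert and exchange features among them, so that one sequence collects every skill and the others become background samples. The probability that all the new sequences begin with $v$ is $p^\star(v)p_b(v)^{k-1}$. Bounded lookahead turns this event into a condition on the original sequences near the end of $v$.

Consequently $p^\star(v)$ is the sum of an unknown subset of $N$ nonnegative functions $\phi_j(v)$, each computable from the models (Lemma 1). For weights $\theta\ge0$, define

$$F(v)=\sum_j\theta_j\phi_j(v),\qquad G(v)=\sum_{x\in\mathcal X}F(vx),\qquad q_\theta(x\mid v)=\frac{F(vx)}{G(v)},$$

with a uniform next token if $G(v)=0$. True prefix probabilities lose no mass from a prefix to its children, so the model can detect its own errors.

> **Training.** Fix $0<\gamma\le1/6$ and start with every $\theta_j=1$. Repeatedly generate from $q_\theta$. *Flag* a run at the first proper prefix $v$ with $G(v)<(1-2\gamma)F(v)$. At a flag, update all weights by
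> $$g_j=\frac{\theta_j}{F(v)}\Big(\phi_j(v)-(1+\gamma)\sum_x\phi_j(vx)\Big),\qquad\theta_j\leftarrow\frac{\theta_j}{1+\gamma g_j/4}.$$
> Then set every weight below $1/N$ to zero.

There are only $O(N\log N/\gamma^2)$ flags, however widely the values $\phi_j(v)$ range. On an unflagged run the probabilities telescope, so the output is not much more likely under $q_\theta$ than under $p^\star$. A model that is rarely flagged is therefore close to $p^\star$ (Lemma 2). ∎

The algorithm never recovers $\mathcal D$, which need not be identifiable.

### 3.2 Composing with dependence on the past

Independence fails when one skill becomes applicable because another has just been used. The joint factorizability condition of [1] allows this in token space. We use the following version in feature space, which also lets each skill act repeatedly.

**Definition 3 (Joint factorizability in feature space).** View each $\mathcal D\#p_i$ as an autoregressive model. The family is *jointly factorizable through* $\mathcal D$ if, after every feature prefix, at most one expert's next-symbol distribution differs from the background's.

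The target $p^\star$ now follows that expert when there is one, and the background otherwise.

**Theorem 2 (History-dependent skills).** *Theorem 1 holds for jointly factorizable families, with $N$ replaced by $\ell(2\ell V)^mV^{2r}2^{V^{4r}}$ and running time $\mathrm{poly}(N,k,1/\delta)$.*

*Proof sketch.* Formula (1) holds for the probability of every feature prefix. A token prefix is a disjoint union of feature prefixes, and each of these is a stem followed by a set of windows. We use one function $\phi_j$ for each candidate set. ∎

### 3.3 Length Generalization

The correct weights depend on the feature map and the masks, but not on the feature distributions. They can therefore be reused across prompts and lengths.

A *task* is a family as in Definition 1, with exact models ($\eta=0$). Tasks *share a local rule* if every position has one of $P$ known types, and the type and the last $m$ tokens of the stem determine both tables and the mask pattern on the feature window. Periodic convolutional maps with periodic masks are examples, with extra types near the two ends.

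**Theorem 3 (Bounded total error).** *There is a constant $N_0=N_0(P,k,r,m,V)$ and an online algorithm with the following guarantee. On any infinite sequence of tasks that share a local rule, of arbitrary lengths, it answers task $n$ with one left-to-right run of a model $q_n$, and*

$$\mathbb E\sum_{n=1}^\infty\mathrm{TV}(q_n,p_n^\star)\le N_0 .$$

*Proof sketch.* Share the weights among positions of the same type. Every violated conservation equation is linearly independent of those recorded earlier, so there are at most $N_0$ of them. ∎

### 3.4 Both restrictions are necessary

Call a sampler *oblivious* if renaming the tokens, by a separate permutation after each prefix, renames its output distribution in the same way. Logit composition is oblivious. So are importance resampling, particle filters, suffix-resampling Metropolis–Hastings and backtracking, when they are guided by products of prefix probabilities or by sums of such products over continuations.

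**Theorem 4 (Lower bounds).** *Let $k=2$ and $\eta=0$. Consider samplers that make at most $Q$ queries and must achieve $\mathrm{TV}\le1/2$ on factorized families.*

*(a) With memory $0$ and even lookahead $r$, every sampler needs $Q=\Omega(V^{r/2})$.*

*(b) With lookahead $3$, $V=140$ and unrestricted memory, every sampler needs $Q=\Omega(2^{\ell/3})$.*

*(c) Oblivious samplers need $Q=\Omega(2^{\ell/3})$ even with lookahead $3$, $V=140$ and constant memory.*

By (a), the factor $V^{O(r)}$ in Theorem 1 is optimal for a fixed number of experts, up to the constant in the exponent. Since memory never exceeds $\ell$, part (b) forces exponential dependence on $m$. Theorem 1 solves the instances of (c) in polynomial time.

*Proof sketch.* Part (a) reduces from inverting a permutation. For (b), we build token prefixes that fix only the parity of three hidden bits. Every component model ignores one of those bits, while the composition depends on all three. Each round replaces the hidden bits with fresh ones. This keeps the lookahead constant while concealing the correct branch until the end. ∎

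## 4 Model Merging

When logits are linear in the weights, task arithmetic coincides with (2), as [1] observes. It therefore fails on our example. One might hope that another use of the weights avoids Theorem 4(b). Under a standard assumption, none does.

**Corollary 5.** *Assume injective one-way functions exist. Then no polynomial-time algorithm achieves $\mathrm{TV}\le1/2$ on all families in Theorem 4(b), even when given polynomial-size circuits for the three models.*

This covers every efficient merging procedure whose output can be run efficiently.

## 5 Conclusion

Skills that separate only in a hidden feature space cannot in general be combined by adding logits. When the feature map has bounded lookahead and memory, a multilinear extension of that rule is exact, and the models supply all the information needed to train it. Removing either bound makes composition exponentially hard.

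**Limitations.** The models must be accurate on sequences they rarely generate, and [3] gives evidence that this is a serious demand in practice. The polynomials have high degree, and we report no experiments. For many experts, our upper bound grows as $V^{O(r^2)}$, against a lower bound of $V^{\Omega(r)}$. Theorem 2 is polynomial only when the vocabulary is also fixed.

## A A Smooth Counterexample

Let $p_b=\mathcal N(0,I_2)$ and $z=(y_1+y_2,\,y_1-y_2)/\sqrt2$. Expert $i$ changes the variance of $z_i$ to $1/3$. The hypotheses of [1, Theorem 3] hold, and $p^\star=\mathcal N(0,I_2/3)$.

Each expert gives $y_1$ variance $2/3$, so (2) gives it precision $3/2+3/2-1=2$. The conditional of $y_2$ under (2) is proportional to $p^\star(y_1,\cdot)$, so it is $\mathcal N(0,1/3)$. Each $z_i$ therefore has variance $(1/2+1/3)/2=5/12$ under $\hat p$, and the composition is not projective.

## B Main Theory

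We first prove that the formula exists, and then that it can be learned.

**Lemma 1 (Cut and paste).** *Under the hypotheses of Theorem 1, fix $t$. Let $I\subseteq[k]$ have size $s$ and contain every $i$ whose mask meets $(t-r,t+r]$. Then every prefix $v$ of length $t$ with stem $w$ and $p_b(v)>0$ satisfies*

$$p^\star(v)=p_b(v)^{1-k}\prod_{i\in[k]\setminus I}p_i(v)\sum_{(u_i)\in K}\ \prod_{i\in I}p_i(wu_i). \tag{3}$$

*Here $K$ is a set of tuples of windows. It depends on $v$ only through its tail and the decision-tree leaf reached by $w$.*

*Proof.* Relabel the experts so that $I=\{1,\dots,s\}$, and let $p_I$ be the composition (1) of these experts alone.

The sequences beginning with $v$ form a disjoint union of feature prefixes of length $t+r$, all with the same $z_{\le t-r}$. For $i\notin I$, the ratio $p_i/p_b$ of the probabilities of such a feature prefix involves only its symbols in $M_i$. These lie at positions at most $t-r$. The ratio is thus constant over the union and equals $p_i(v)/p_b(v)$. Hence

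$$p^\star(v)=p_I(v)\prod_{i\notin I}\frac{p_i(v)}{p_b(v)}. \tag{4}$$

Draw $x^i\sim p_i$ independently for $i\in I$. For each $i=2,\dots,s$, exchange the $M_i$-features of $x^1$ and $x^i$, and decode the results as $\bar x^1,\dots,\bar x^s$. By Definition 1 these are independent, with $\bar x^1\sim p_I$ and the others distributed as $p_b$. The event $A$ that they all begin with $v$ has probability $p_I(v)p_b(v)^{s-1}$.

Take the tables at the leaf of $w$. Let $K$ consist of the tuples $(u_i)$ such that:

1. the strings $\mathrm{enc}(u_i)$ agree at all positions up to $t-r$;
2. after the exchanges are applied to these strings, $\mathrm{dec}$ maps each result to the tail of $v$.

We claim that $A$ holds exactly when every $x^i$ has stem $w$ and their windows form a tuple in $K$.

Suppose $A$ holds. Then all $\bar x^i$ have the same $z_{\le t-r}$. Exchanges act position by position, so every $x^i$ has that same feature prefix, and therefore has stem $w$. The tables are then valid for all these sequences, which gives both conditions.

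Conversely, suppose every $x^i$ has stem $w$ and the tuple lies in $K$. The stem fixes $z_{\le t-3r}$, so by condition 1 all $x^i$ share $z_{\le t-r}$. The $\bar x^i$ share it too, and so have stem $w$. Then $\mathrm{dec}$ is valid for them, and condition 2 gives $A$.

Thus $p_I(v)p_b(v)^{s-1}=\sum_K\prod_{i\in I}p_i(wu_i)$. Substituting into (4) proves (3). ∎

**Lemma 2 (Training).** *Let $\pi$ be a distribution on $\mathcal X^\ell$. Let $\phi_1,\dots,\phi_N$ be nonnegative functions on prefixes such that:*

*(i) for some $J\subseteq[N]$ and every prefix $v$, we have $e^{-\gamma/4}\pi(v)\le\sum_{j\in J}\phi_j(v)\le e^{\gamma/4}\pi(v)$;*

*(ii) $\phi_1(\varnothing)=1$, and every other $\phi_j$ vanishes on the empty prefix and on complete sequences.*

*Then training raises at most $U=8N\ln(2N)/\gamma^2$ flags, and at every stage*

$$\mathrm{TV}(q_\theta,\pi)\le\Pr[\text{a run of }q_\theta\text{ is flagged}]+3\gamma\ell .$$

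*Proof.* Consider a flag at $v$, so that $F(v)>0$. Put

$$\alpha_j=\frac{\phi_j(v)}{F(v)},\qquad\beta_j=\frac{(1+\gamma)\sum_x\phi_j(vx)}{F(v)},$$

so that $g_j=\theta_j(\alpha_j-\beta_j)$.

*Weights in $J$ are never discarded.* Since $\pi(v)=\sum_x\pi(vx)$ and $e^{\gamma/2}\le1+\gamma$, hypothesis (i) gives $\sum_{j\in J}(\alpha_j-\beta_j)\le0$. For a positive weight, the update adds $\gamma(\alpha_j-\beta_j)/4$ to $1/\theta_j$. It keeps the weight positive because $|g_j|\le1$, as shown next. By induction, $\sum_{j\in J}1/\theta_j\le|J|\le N$. Hence $\theta_j\ge1/N$ for all $j\in J$.

*Every flag makes progress.* We have $\sum_j\theta_j\alpha_j=1$ and $\sum_j\theta_j\beta_j<(1+\gamma)(1-2\gamma)\le1-\gamma$. All terms are nonnegative, so

$$|g_j|\le1,\qquad\sum_jg_j\ge\gamma,\qquad\sum_jg_j^2\le2 .$$

Let $\Phi=\sum_j\ln(1/\theta_j)$, where a discarded weight is counted at its last positive value. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each flag increases $\Phi$ by

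$$\sum_j\ln(1+\gamma g_j/4)\ \ge\ \frac{\gamma^2}{4}-\frac{2\gamma^2}{16}=\frac{\gamma^2}{8}.$$

A surviving weight is at least $1/N$, and an update divides it by at most 2. So $\Phi\le N\ln(2N)$ at all times. Since $\Phi$ starts at zero, there are at most $U$ flags.

*Unflagged runs are accurate.* Applying (i) and (ii) at the empty prefix shows $1\in J$, so $F(\varnothing)=\theta_1>0$. Along an unflagged run, $F$ and $G$ then stay positive. Its output $y$ satisfies

$$q_\theta(y)=\prod_{t=1}^\ell\frac{F(y_{\le t})}{G(y_{<t})}\le(1-2\gamma)^{-\ell}\,\frac{F(y)}{F(\varnothing)}=(1-2\gamma)^{-\ell}\phi_1(y).$$

By (i) and (ii), $\phi_1(y)\le e^{\gamma/4}\pi(y)$. Thus $\pi(y)\ge(1-3\gamma\ell)\,q_\theta(y)$. Summing $(q_\theta(y)-\pi(y))_+$ separately over flagged and unflagged outputs gives the bound. ∎

**Proof of Theorem 1.** Let $\phi_1$ equal 1 on the empty prefix, $\tilde p_b(y)^{1-k}\prod_i\tilde p_i(y)$ on $y\in\Omega$, and zero elsewhere.

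The other functions are indexed by:

- a position $0<t<\ell$;
- a conjunction $C$ that fixes at most $m$ tokens of the stem;
- a tail;
- a set $I\subseteq[k]$ of size $s$ and windows $(u_i)_{i\in I}$.

Consider a prefix $v$ of length $t$ and positive probability, with that tail, whose stem $w$ satisfies $C$. There the function equals

$$\tilde p_b(v)^{1-k}\prod_{i\notin I}\tilde p_i(v)\prod_{i\in I}\tilde p_i(wu_i).$$

Elsewhere it is zero. There are at most $N$ functions in all, and we pad the list with zero functions.

The leaves of a depth-$m$ decision tree are conjunctions of this kind, and they partition the stems. By Lemma 1, with exact models, a fixed subset of the functions sums to $p^\star(v)$ for every $v$. Accuracy passes from sequences to prefixes by summation. Using the $\tilde p_i$ therefore changes each function by a factor within $e^{\pm(2k-1)\eta}$. Take $\gamma=\delta/(6\ell)$. Then $(2k-1)\eta\le\gamma/4$, and Lemma 2 applies with $\pi=p^\star$.

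Stop training after $n=\lceil(2/\delta)\ln((U+1)/\delta)\rceil$ consecutive unflagged runs. At most $U+1$ weight vectors are tried, so there are at most $(U+1)n$ runs. A vector whose flag probability exceeds $\delta/2$ passes this test with probability at most $\delta/(U+1)$. By a union bound, with probability at least $1-\delta$ the returned model satisfies

$$\mathrm{TV}(q_\theta,p^\star)\le\delta/2+3\gamma\ell=\delta .$$

All children of a prefix have the same stem. One generation step therefore needs only the probabilities of the windows after that stem. This takes $O(V^{4r})$ queries and $\mathrm{poly}(N)$ operations. ∎

**Proof of Theorem 2.** For a set $R$ of sequences, let $\Psi(R)=p_b(R)^{1-k}\prod_ip_i(R)$, with $\Psi(R)=0$ if $p_b(R)=0$.

After any feature prefix, all experts but at most one have the background's conditional. As in [1, Theorem 2], their ratios cancel. Multiplying conditionals shows that $p^\star(R)=\Psi(R)$ whenever $R$ is the set of sequences with a given feature prefix. In particular, (1) holds.

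Let $v$ have length $t$ and stem $w$. For a feature window $f$, let $R_f$ be the set of $y\in\Omega$ with stem $w$ and window in $\mathrm{enc}^{-1}(f)$. The members of $R_f$ share $z_{\le t+r}$. That feature prefix determines the stem, so a nonempty $R_f$ contains every sequence with that feature prefix. Therefore

$$p^\star(v)=\sum_{f:\ \mathrm{dec}(f)=\mathrm{tail}(v)}\Psi(R_f).$$

Index the functions by a position, a conjunction, a tail and a set $W$ of windows. On a matching prefix, the function's value is $\Psi$ of the stem followed by $W$, computed with the $\tilde p_i$. Keep $\phi_1$ as before. The rest of the proof of Theorem 1 is unchanged. ∎

**Proof of Theorem 3.** In the functions of Theorem 1, replace the position and conjunction by the type and the last $m$ tokens of the stem. Their number $N_0$ is independent of the length. The sets $I$ and $K$ in Lemma 1 can be chosen from the tables, the mask pattern and the tail alone. Hence one binary vector $\theta^\star$, with $\theta_1^\star=1$, gives the exact prefix probabilities in every task.

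Maintain a list of linear equations of the form $F(v)=G(v)$, and choose any $\theta\ge0$ with $\theta_1=1$ that satisfies them. This is possible because $\theta^\star$ does. Answer the current task with one run of $q_\theta$. If the run visits a prefix with $F(v)\ne G(v)$, add that equation to the list.

The new equation is violated by a solution of the earlier ones, so it is linearly independent of them. At most $N_0$ runs therefore add an equation.

On any other run, the telescoping product in Lemma 2 gives $q_\theta(y)=p^\star(y)$ exactly. So $\mathrm{TV}(q_n,p_n^\star)$ is at most the conditional probability that run $n$ adds an equation. Summing over $n$ and taking expectations proves the theorem. ∎

**Proof of Theorem 4(a).** Let $\ell=r$ and $H=\mathbb Z_V^{r/2}$, and let $h$ be a uniformly random permutation of $H$. Map $y=(u,u')\in H^2$ to the two features $(u',\,u'+h(u))$. All stems are empty, so the memory is zero. Let $\mu_i$ be uniform, and let $\nu_i$ have full support and mass at least $0.99$ at zero.

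Under every model $u$ is uniform, and the law of $u'$ given $u$ depends on $h$ only through $h(u)$. Each query can thus be answered with one evaluation of $h$.

Under $p^\star$, we have $h(u)=0$ with probability at least $0.98$. A successful sampler therefore finds $h^{-1}(0)$ with probability at least $0.48$. With $Q$ evaluations, this probability is at most $(Q+1)/|H|$. ∎

**Proof of Theorem 4(b).** We take $\ell=3n+3$. Other lengths follow by padding.

*Feature distributions.* Three streams $b,1,2$ each emit one symbol per round for $n$ rounds. Each stream has a state bit, initially 0. Let $\lambda=4^{-n}/100$. The symbols are:

| Symbol | Streams | New state | Weight |
|---|---|---|---|
| keep | all | unchanged | $1$ |
| set | all | $1$ | $1$ |
| heavy | $1,2$ | $1$ | $1/\lambda$ |
| reset, reset′ | $b$ | $0$ | $\lambda$ |

There are 36 possible triples of symbols in a round.

Under $\mu_1$ and $\mu_2$, a string has probability proportional to the product of its weights. Under $\mu_b$, $\nu_1$ and $\nu_2$, this product is further multiplied by $\lambda^{n+1}$ if the final state is 1. In each of these last three distributions, the all-keep string has unnormalized mass 1 and every other string has mass at most $\lambda$. The target therefore gives probability at least $0.97$ to the all-keep features.

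*Groups.* An *atom* is a feature prefix made of whole rounds. Its *signature* is its state $(\sigma_b,\sigma_1,\sigma_2)$ together with the product of all its weights. Under each model, the probability of an atom followed by a given continuation depends on the atom only through its length and signature.

An *even group* consists of four atoms of equal length and weight 1 whose states are the four triples of even sum. *Odd groups* are defined likewise. The *lead* of a group is its unique atom with $\sigma_1=\sigma_2=0$. We need three facts.

**(F1)** *Even and odd groups of the same length have equal probability under each model.*

Each model uses $\mu_1$ or $\mu_2$, so the probability of a weight-1 atom ignores one state bit. Flipping that bit matches the even states with the odd ones.

**(F2)** *The one-round extensions of an even group's lead contain an even group and an odd group. Those of an odd group's lead contain two disjoint odd groups.*

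We list extensions of weight 1.

- Any state $(1,\sigma_1,\sigma_2)$ is reached using set in stream $b$ and keep or set in the other streams. An odd group's lead has $\sigma_b=1$, so keep in stream $b$ gives it a second way.
- Any nonzero state $(0,\sigma_1,\sigma_2)$ is reached in two ways, using either reset symbol together with exactly one heavy symbol.
- An even group's lead reaches $(0,0,0)$ by three keeps.

This proves (F2). Fix these choices for each parity, and call the two chosen groups the *children*.

**(F3)** *A group has $4\cdot36-8=136$ one-round extensions outside its children. Their multiset of signatures does not depend on the group's parity.*

Any triple other than three keeps overwrites a state bit, and so produces the same signatures from either parity. Three keeps reproduce the group's own signatures. The children remove one copy of the group's own signatures and one copy of the odd signatures. The same multiset remains in both cases.

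*Tokens.* Fix a secret $c\in\{0,1\}^n$, and write one token per round. Treat the empty atom as an even group's lead, with only its own 36 extensions. While the current atom belongs to a chosen group, the next token is determined as follows.

- If the extension lies in a child, write a bit naming that child. In round $t$, an even child is named $c_t$ and its sibling $1-c_t$. The children of an odd group are named 0 and 1.
- Otherwise, write one of 136 labels naming the extension. By (F3), the labels can be assigned so that each determines a signature regardless of parity. In all later rounds, copy the feature triple, reusing 36 of the labels.

After round $n$, one more token gives $(\sigma_1,\sigma_2)$ if the atom is still in a group, and is blank otherwise. Follow every token with two blanks, and append three constant symbols to the features. Both strings now have length $3n+3$, and 140 token symbols suffice.

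The token of round $t$ depends only on the features through round $t$. A child group extends a single atom, and a label identifies an atom. So the tokens through round $t+1$ determine the features through round $t$. This defines a feature map with lookahead 3.

*Indistinguishability.* By (F1), the probability of a prefix of bits does not depend on $c$. By (F3), neither does that of a prefix containing a label. After $n$ bits the group is odd, unless the bits spell $c$. Hence one fixed oracle answers every query correctly, except queries that spell $c$.

For uniform $c$, a sampler with $Q$ queries therefore outputs a sequence spelling $c$ with probability at most $(Q+1)2^{-n}$. The all-keep features remain in even groups, so their tokens spell $c$. Success thus requires $(Q+1)2^{-n}\ge0.47$. ∎

**Proof of Theorem 4(c).** Modify the preceding construction by naming children with three symbols: one for even children and two for odd children. The vocabulary has $3+136+1=140$ symbols.

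Each round's token now shows whether the current atom is in a group and, if so, the group's parity. The features of round $t$ are determined by the tokens of rounds $t-1,t,t+1$. The token of round $t$ is determined by the tokens of rounds $t-2,t-1$ and the features of rounds $t-1,t$. Both tables therefore depend only on a constant number of tokens at the end of the stem.

Every instance in (b) is obtained from this one by renaming tokens separately after each prefix. An oblivious sampler that succeeds here succeeds on all of them, so the bound in (b) applies. ∎

**Proof of Corollary 5.** Let $f$ be an injective one-way function. Given $f(c)$, we can build circuits for the models in Theorem 4(b). The only step that depends on $c$ is to test whether $n$ bits $c'$ spell it, which the circuit does by checking $f(c')=f(c)$. All probabilities are rationals of polynomial bit length, computable by dynamic programming over the state bits. A sample within distance $1/2$ of $p^\star$ spells $c$ with probability at least $0.47$, which inverts $f$. ∎
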